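\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lang}{\langle}
\newcommand{\rang}{\rangle}
\newcommand{\Lie}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Bx}{Box}

\numberwithin{equation}{section}

\begin{document}

\title{Zermelo navigation problems of negative curvature on parallelizable manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
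\maketitle

\begin{abstract}
We study the control system $\dot q=W(q)+u$, $|u|_g=\eps$, on a closed manifold $M$ of dimension at least two. Its curvature is defined along all extremals, normal or abnormal. We prove that every closed parallelizable manifold, and hence every closed orientable three-manifold, carries a metric $g$ and a gradient-like wind $W$ for which the curvature stays below a negative constant for all small $\eps$. In the same regime of small $\eps$ we prove two converse statements. If the wind is gradient-like, then $TM$ must be a sum of line bundles, so that parallelizability is the exact condition when $M$ is simply connected. If the wind preserves a volume, then it must be an Anosov flow, and in dimension three every Anosov flow occurs.

\medskip
\noindent{\bf Keywords:} Control curvature, abnormal extremal, Zermelo's navigation problem, dominated splitting, Anosov flow.

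\medskip
\noindent{\bf MSC2020:} 49K15; 53C60; 37D30; 37D20; 93B27
\end{abstract}

\section{Introduction}

Throughout, $M$ is a closed connected manifold of dimension $n\ge2$, and smooth means $C^\infty$.

The curvature of an optimal control problem was introduced by Agrachev and Gamkrelidze \cite{AG} (see also \cite{Ag,AS}). A basic case is Zermelo's navigation problem, the time-optimal problem for
\begin{equation}\label{system}
\dot q=W(q)+u,\qquad q\in M,\qquad |u|_g=\eps,
\end{equation}
where $g$ is a Riemannian metric and $W$ is a vector field, the wind. If $|W|_g<\eps$ everywhere, the extremals are the geodesics of a Randers metric \cite{BRS}, and the sign of the curvature has its usual consequences. Negative curvature makes $M$ aspherical \cite{Aus}, and on surfaces Serres proved a Gauss--Bonnet inequality \cite{S1}.

For stronger winds, abnormal extremals appear. Using microlocal normal forms, Serres showed in \cite{S2} that the curvature of a strongly convex two-dimensional system extends smoothly to them. Caponio, Javaloyes and S\'anchez \cite{CJS} later developed the geometry of winds of arbitrary strength, and Javaloyes and S\'anchez \cite{JS} classified the complete simply connected systems (\ref{system}) of constant curvature.

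Once the curvature is defined on all extremals, one can ask what its sign says about $M$ and $W$. We treat this question for negative curvature when the speed $\eps$ is small or, equivalently, when the wind is multiplied by a large constant. We call $(g,W)$ \emph{asymptotically negative} if the curvature of (\ref{system}) along all extremals is at most $-c$ for all small $\eps$, with $c>0$ independent of $\eps$. Our results are the following.

\begin{itemize}
\item Every closed parallelizable manifold carries an asymptotically negative pair with a gradient-like wind (Theorem \ref{existence}). This covers all closed orientable three-manifolds, the sphere $S^7$, all compact connected Lie groups of dimension at least two and, in dimension six, all finitely presented fundamental groups.
\item If an asymptotically negative pair has a gradient-like wind, then $TM$ is a sum of line bundles (Theorem \ref{converse}). So a closed simply connected manifold carries such a pair if and only if it is parallelizable.
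\item If an asymptotically negative pair has a volume preserving wind, then the wind is Anosov. In dimension three, every Anosov wind belongs to an asymptotically negative pair (Theorem \ref{anosov}).
\end{itemize}

The necessary conditions concern asymptotically negative pairs only. We claim no obstruction for a single value of $\eps$.

The main step is to construct, on any closed parallelizable manifold, a gradient-like flow with a dominated splitting of the whole tangent bundle into lines. The closest constructions known to us are Hammerlindl's globally dominated diffeomorphisms \cite{Ham} and the bi-contact structures of Asaoka, Dufraine and Noda \cite{ADN}, which concern the normal bundle of a nonsingular flow on a three-manifold. We borrow the use of small transverse discs from Wilson \cite{Wil}, repelling sets defined by approximate orbits from Conley \cite{Con}, and the positivity of compound Jacobi matrices from Gantmacher and Krein \cite{GK}. That negative curvature makes the extremal flow hyperbolic on compact regular energy levels is due to Agrachev and Chtcherbakova \cite{AC}. In Theorem \ref{anosov} the hyperbolic flow is instead the wind itself.

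In Section \ref{prelim} we compute the limit of the curvature as $\eps\to0$. Section \ref{diagonal} constructs a wind whose linearization is almost diagonal. In Section \ref{negative} we modify it near its zeros and obtain Theorem \ref{existence}. Section \ref{rigidity} contains the converse statements.

\section{Preliminaries}\label{prelim}

\subsection{Curvature along normal and abnormal extremals}

The maximized Hamiltonian of (\ref{system}) is
\[
h(q,p)=\lang p,W(q)\rang+\eps|p|,\qquad p\in T_q^*M\setminus\{0\}.
\]
Extremals are the trajectories of its Hamiltonian flow. They are normal if $h\ne0$ (minimum time for $h>0$, maximum time for $h<0$) and abnormal if $h=0$. We always consider all three kinds.

Since $h$ is homogeneous of degree one, the linearized flow preserves the condition $\lang p,\delta q\rang=0$ and has the solution $(\delta q,\delta p)=(0,p)$. A \emph{Jacobi field} is a solution satisfying this condition, taken modulo $(0,p)$. Jacobi fields form a symplectic space of dimension $2n-2$, whatever the value of $h$.

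The Hessian $h_{pp}$ is positive definite on $T_q^*M/\R p$. Its inverse is the form $\eps^{-1}|p|\,g$ on $p^\perp=\ker p$. So the Jacobi curve is regular and monotone. In its canonical moving frame \cite{AG,Ag}, the Jacobi equation reads $\ddot{\mathbf y}+\mathcal R\mathbf y=0$. Here $\mathcal R$ is the symmetric curvature operator, $\mathbf y$ represents $\delta q$, and $\eps|\mathbf y|^2$ equals
\[
N(t)=|p(t)|\,|\delta q(t)|^2 .
\]
We have $\ddot N=2\eps(|\dot{\mathbf y}|^2-\lang\mathcal R\mathbf y,\mathbf y\rang)$, and $\dot{\mathbf y}(0)$ is arbitrary. Hence the curvature $\lang\mathcal R\mathbf y,\mathbf y\rang/|\mathbf y|^2$ in the direction $v\in p^\perp\setminus\{0\}$ is
\begin{equation}\label{defkappa}
\kappa_\eps(p,v)=-\min\left\{\frac{\ddot N(0)}{2N(0)}\ :\ \text{Jacobi fields with }\delta q(0)=v\right\}.
\end{equation}

For $h\neq0$ this is the usual curvature: the control curvature if $n=2$, and the flag curvature if $|W|<\eps$. It is smooth across $h=0$, so for $n=2$ it is the extension found in \cite{S2}. If $\kappa_\eps<0$ everywhere, then $N$ is convex along every Jacobi field, and no extremal has conjugate points.

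\subsection{The limit of small speeds}

Let $\phi_t$ be the flow of $W$. We write $v_t$ and $p_t$ for the images of a vector and a covector under this flow. Define symmetric operators $A$ and $A_1$ by
\[
\Lie_Wg=2g(A\,\cdot,\cdot),\qquad \Lie_W^2g=g\big((4A^2+2A_1)\,\cdot,\cdot\big).
\]
We identify vectors and covectors by means of $g$ when convenient.

\begin{lemma}\label{limit}
As $\eps\to0$, $\kappa_\eps$ converges uniformly to a function $\kappa_0$. For orthonormal $p,v$ and $a=\lang Ap,p\rang$,
\begin{equation}\label{kappa0}
-\kappa_0=\left|Av-\tfrac a2v\right|^2+\lang Av,p\rang^2+|Ap-ap|^2+\lang A_1v,v\rang-\tfrac12\lang A_1p,p\rang .
\end{equation}
Moreover, if $p,v$ are nonzero and $\lang p,v\rang=0$, then $y(t)=|p_t|^{1/2}|v_t|$ satisfies $\ddot y\ge-\kappa_0(p_t,v_t)\,y$.
\end{lemma}

\begin{proof}
In canonical coordinates put $\xi=\eps\,\delta p$. The linearized system becomes
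\[
\dot{\delta q}=h_{pq}\,\delta q+|p|_{pp}\,\xi,\qquad \dot\xi=-\eps h_{qq}\,\delta q-h_{qp}\,\xi,
\]
which is smooth in $\eps$ down to $\eps=0$. The quantity $\ddot N(0)$ is a quadratic polynomial in $\xi(0)\bmod p$ with positive definite leading part. So its minimum is continuous in $(\eps,p,v)$, and the convergence is uniform by compactness.

Let $\eps=0$ and pull everything back by $\phi_t$. Then $p$ and $\xi$ are constant, and $\dot{\delta q}=N_t^{-1}\xi$, where $N_t$ is the form $|p_t|\,\phi_t^*g$ on the fixed space $p^\perp$. Put $w=\dot{\delta q}(0)$, and let $N',N''$ be the derivatives of $N_t$ at $t=0$. Then
\[
\ddot N(0)=N''(v,v)+2N'(v,w)+2|w|^2 .
\]
Minimizing over $w\in p^\perp$ gives
\begin{equation}\label{NN}
-\kappa_0=\tfrac12N''(v,v)-\tfrac14|N'v|^2 .
\end{equation}
At $t=0$, the first two derivatives of $\log|p_t|$ are $-a$ and $b=2|Ap-ap|^2-\lang A_1p,p\rang$. So $N'$ and $N''$ are the restrictions to $p^\perp$ of the forms $2A-a$ and $(2A-a)^2+2A_1+b$. Substituting into (\ref{NN}) gives (\ref{kappa0}).

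Finally, $y^2=N_t(v,v)$, so $\ddot y(0)=\frac12N''(v,v)-\frac14N'(v,v)^2\ge-\kappa_0$. The same holds at every time by homogeneity.
\end{proof}

Thus $(g,W)$ is asymptotically negative if and only if $\kappa_0<0$ everywhere. In that case there is $c>0$ such that, for all $p,v$ as above,
\begin{equation}\label{convex}
\ddot y\ge c\,y .
\end{equation}
In particular $y(t)\ge y(0)\cosh(\sqrt c\,t)$ holds for all $t\ge0$ if $\dot y(0)\ge0$, and for all $t\le0$ if $\dot y(0)\le0$.

\begin{example}\label{linear}
For the wind $W=\diag(a_1,\dots,a_n)\,q$ in Euclidean space, $A_1=0$. The right side of (\ref{kappa0}) then vanishes only if $Ap=ap$ and $Av=\frac a2v$. So $\kappa_0<0$ everywhere if and only if
\begin{equation}\label{nonres}
a_i\ne2a_j\qquad\text{for all } i\ne j .
\end{equation}
For $W=q$ we find $\kappa_0=-1/4$, in agreement with \cite{JS}.
\end{example}

\subsection{Invariant splittings and adapted metrics}

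Suppose that $TM=E_1\oplus\dots\oplus E_n$ is a continuous $\phi_t$-invariant splitting into lines. Fix a metric and put $b_i(q)=\frac{d}{dt}\big|_{t=0}\log|v_t|$ for $0\ne v\in E_i(q)$. The \emph{exponents} of an invariant probability measure $\nu$ are the numbers $\int b_i\,d\nu$. The next statement is proved by the averaging commonly used to adapt a metric to a splitting (compare \cite{Gou}).

\begin{proposition}\label{metric}
If the exponents of every invariant probability measure satisfy (\ref{nonres}), then $(g,W)$ is asymptotically negative for some smooth metric $g$.
\end{proposition}

\begin{proof}
Let $\varrho$ be a smooth probability density on $\R$ with compact support, and put $\varrho_T(t)=T^{-1}\varrho(t/T)$. Define a continuous metric $g$ by making the $E_i$ orthogonal and setting
\[
\log|v|_g=\int\varrho_T(t)\log|v_t|\,dt,\qquad v\in E_i .
\]
The Lie derivatives $\Lie_Wg$ and $\Lie_W^2g$ exist and are continuous. We have $A=\diag(a_i)$ and $A_1=\diag(\dot a_i)$, where
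\[
a_i=\int\varrho_T(t)\,b_i\circ\phi_t\,dt,\qquad \dot a_i=-\int\varrho_T'(t)\,b_i\circ\phi_t\,dt=O(1/T).
\]
As $T\to\infty$, the measures $\int\varrho_T(t)\delta_{\phi_t(q)}\,dt$ accumulate only on invariant measures. So $(a_1,\dots,a_n)$ is uniformly close to the compact set of exponent vectors. By Example \ref{linear}, the first three terms of (\ref{kappa0}) have a positive lower bound independent of $q$ and of large $T$. Hence $\kappa_0<0$ for large $T$.

It remains to smooth $g$. Take a smooth metric $g'$ uniformly close to $g$ and form $\int\varrho_\tau(t)\,\phi_t^*g'\,dt$. Choose first $\tau$ small and then $g'$ close to $g$. The resulting metric and its first two Lie derivatives along $W$ are uniformly close to those of $g$, so $\kappa_0<0$ persists.
\end{proof}

We shall find splittings with the theorem of Bochi and Gourmelon \cite[Theorem A]{BG}. Let $s_1\ge\dots\ge s_n$ denote the singular values of $D\phi_t(q)$. If $s_{k+1}/s_k\le Ce^{-ct}$ for all $q$ and all $t\ge0$, with $c>0$, then the flow has a dominated splitting of index $k$. If this holds for all $k$, intersecting the bundles gives a continuous invariant splitting into lines, ordered by their rates of growth.

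\begin{definition}
A vector field is \emph{gradient-like} if it has finitely many zeros, all hyperbolic, if every orbit converges to a zero in each time direction, and if there is no cycle of nonconstant orbits connecting zeros.
\end{definition}

\section{Winds with almost diagonal linearization}\label{diagonal}

Given a frame $X_1,\dots,X_n$ and a vector field $Y$, define the matrix $J$ by $[X_j,Y]=\sum_iJ_{ij}X_i$. In this frame the linearized flow of $Y$ is $\dot v=Jv$. Lengths refer to the metric in which the frame is orthonormal. For $I\subset\{1,\dots,n\}$, let $D_I$ be the diagonal matrix with entries $+1$ on $I$ and $-1$ elsewhere.

\begin{proposition}\label{almostdiag}
There is $C_0=C_0(n)$ with the following property. If $M$ is parallelizable and $\theta>0$, then there are a smooth frame, a smooth vector field $Y$ and numbers $r_0,\mu,\tau>0$ such that:
\begin{enumerate}
\item[(i)] The zeros $z$ of $Y$ are the centres of finitely many disjoint coordinate balls $O_z=\{|x|\le r_0\}$. In $O_z$ we have $X_i=\partial/\partial x_i$ and $Y=D_{I(z)}x$ for some set $I(z)$.
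\item[(ii)] Every $C^1$ curve $q:\R\to M$ with $|\dot q-Y|\le\mu$ spends a total time at most $\tau$ outside the half-balls $\frac12O_z$. Moreover, there are $T_1,\dots,T_n\in[-\infty,+\infty]$ such that, along the curve,
\begin{equation}\label{L1}
\int_\R|J_{ii}-\sgn(T_i-t)|\,dt\le C_0,\qquad \int_\R|J_{ij}|\,dt\le\theta\quad(i\ne j).
\end{equation}
\end{enumerate}
\end{proposition}

On a torus, a product of one-dimensional fields has these properties. Its $i$th component is attracted by hypersurfaces transverse to $X_i$. In general we replace these hypersurfaces by discs. Before a disc ends, it is brought very close to the disc below it, and it is then removed along a boundary that orbits can only cross outwards.

In this section $c,C,c_1,C_1,\dots$ are positive constants depending only on $n$. There are three parameters, chosen in this order: $\eta$ small, $L$ large, $\delta$ small. We write $o(1)$ for a quantity which, for fixed $\eta$, is made arbitrarily small, uniformly on $M$, by taking $L$ large and then $\delta$ small.

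Let $X_1,\dots,X_n$ be $\delta$ times a fixed frame. The \emph{chart at} $q$ is $x\mapsto e^{\sum x_iX_i}(q)$. As $\delta\to0$, on balls of any fixed radius (which may depend on $L$), the $X_i$ converge smoothly to $\partial/\partial x_i$ and the changes of chart converge smoothly to translations.

\subsection{Plates}

Fix $i$. In the chart at $q$ write $x=(x_i,x')$ and $\Bx_q(\alpha,\beta)=\{|x_i|\le\alpha,\ |x'|\le\beta\}$.

Take a maximal family of points whose boxes $\Bx(\frac1{10},\frac L{10})$ are disjoint. Their boxes $\Bx(\frac14,\frac L4)$ cover $M$. By comparison of volumes, each $\Bx_q(3,12L)$ contains at most $N_0=N_0(n)$ of the points. Put $c_1=1/(10N_0)$. Move the points one after another along $X_i$, each by at most $\frac14$, so that its $x_i$-coordinate differs by at least $2c_1$ from that of every earlier point in its $\Bx(2,10L)$. This is possible because the forbidden positions have total length at most $4c_1N_0<\frac12$.

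Index the resulting points by $a$. The \emph{plate} $a$ is the disc $\{x_i=0,\ |x'|\le4L\}$ in the chart at the point $a$. Give its points the \emph{weight} $\rho(|x'|/L)$, where $\rho$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

For $q\in M$, let $\dots<u_m<u_{m+1}<\cdots$ be the times at which the $X_i$-orbit of $q$ hits a plate. Let $a(m)$ be the plate hit and $\rho_m$ the weight. By construction $u_{m+1}-u_m\ge c_1$, and every closed time interval of length $2$ contains a hit of weight $1$. Define
\[
t^0_m=\rho_mu_m+(1-\rho_m)t^0_{m-1},\qquad t_m=(1-\eta)t_m^0+\eta u_m,\qquad l_m=t_m-t_{m-1}.
\]
The recursion restarts at each hit of weight $1$, where $t_m=u_m$. We have $u_m-2\le t^0_m\le u_m$, and
\begin{equation}\label{gaps}
c_1\eta\le l_m\le4,\qquad l_m\ge c_1\ \text{ if }\rho_m=1,\qquad l_m\le2\eta\ \text{ if }\rho_m=0 .
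\end{equation}
Adding or removing a hit of weight $0$ does not change the other $t_m$.

Call $S\subset\Z$ \emph{admissible} if it contains every $m$ with $\rho_m>0$. For $m\in S$, let $m^-$ be its predecessor in $S$ and let $G=t_m-t_{m^-}$ be the length of the gap. The hits strictly between $m^-$ and $m$ have weight $0$, so
\begin{equation}\label{G}
l_m\le G\le l_m+2\eta\le C_1l_m,\qquad C_1=1+2/c_1 .
\end{equation}

Put $\gamma=1/(8C_1)$. Fix a smooth $1$-periodic function $\psi$ which is negative on $(0,1-\gamma)$ and positive on $(1-\gamma,1)$, with $\psi'=-1$ near $0$ and $\psi'=1$ near $1-\gamma$. Define a smooth function $w^S$ on $\R$ by
\[
w^S(s)=G\,\psi\big((s-t_{m^-})/G\big)\qquad\text{for } s\in[t_{m^-},t_m],\ m\in S .
\]
The functions $w^S$ and $(w^S)'$ are bounded by $C$. We need two more properties.

First, for admissible $S$ and $S'$,
\begin{equation}\label{close}
|w^S-w^{S'}|\le C\eta .
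\end{equation}
It suffices to treat $S'=\{m:\rho_m>0\}$. In a gap of $S'$, the extra points of $S$ lie within $2\eta$ of the left end. Up to the last extra point both functions are $O(\eta)$. After it, they differ only by a shift of at most $2\eta$ of the left end, on which the formula depends in a Lipschitz way.

Second, put
\[
Z_m=[\,t_m-l_m/2,\ t_m-\gamma l_m/2\,].
\]
If $m\in S$, then by (\ref{G}) the interval $Z_m$, read in the variable $(s-t_{m^-})/G$, contains $[1-4\gamma,1-\gamma/2]$ and is contained in $[\frac12,1-4\gamma^2]$. Hence, for $m\in S$,
\begin{equation}\label{exit}
\begin{aligned}
w^S&\le-c_2l_m&&\text{at the left end of }Z_m,\\
w^S&\ge c_2l_m&&\text{at the right end of }Z_m .
\end{aligned}
\end{equation}

\subsection{The vector field and its local model}

A \emph{system of cutoffs} assigns to each plate $a$ a smooth function $\chi_a:M\to[0,1]$, equal to $1$ on $\Bx_a(L,\frac52L)$ and supported in $\Bx_a(2L,3L)$.

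Given $q$, form a random set $S$ by keeping each $m$ with $|u_m|\le3$ independently with probability $\chi_{a(m)}(q)$, and keeping all other $m$. This set is admissible. Let $w_i(q)$ be the expectation of $w^S(0)$. Only hits with $|u_m|\le2$ affect $w^S(0)$, and a hit near the edge of a plate has weight $0$ and is never kept. So $w_i$ is smooth.

Do this for each $i$, with its own plates, and put
\[
Y=\sum_iw_iX_i .
\]
By (\ref{close}), the fields given by two systems of cutoffs differ by at most $C\eta$.

Put $R=10\sqrt n$ and work in the ball $|x|\le R$ of the chart at a point $q_0$. For each $i$ use the data $u_m,\rho_m,t_m$ of $q_0$. At the point $x$, the hitting times are $u_m-x_i+o(1)$ and the weights are $\rho_m+o(1)$, both in the $C^1$ sense. Hits that appear or disappear inside the ball have zero weight and zero cutoff, so they play no role. Therefore
\begin{equation}\label{model}
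w_i(x)=\sum_SP_S(x)\,w^S(x_i)+o(1).
\end{equation}
Here $P_S(x)$ is the probability of $S$ when each $m$ with $|u_m|\le2R$ is kept with probability $\chi_{a(m)}(x)$, and all others are kept. Only admissible sets occur, and at most $C$ cutoffs are involved. Formula (\ref{model}) always holds in $C^0$. If the cutoffs have gradients bounded by $C$, it holds in $C^1$, and $Y$ is then Lipschitz with a constant depending only on $n$.

Put $\eta_0=c_1c_2/4$. We claim that
\begin{equation}\label{trap}
\begin{gathered}
\text{a Lipschitz curve with }|\dot q-Y|\le\eta_0\text{ lies in the ball }|x|\le R\\
\text{of the chart at any of its points.}
\end{gathered}
\end{equation}
Indeed, start the curve at $q_0$. There is a hit of weight $1$ with $t_m\in[3,5]$. It belongs to every admissible set. By (\ref{gaps}), (\ref{exit}) and (\ref{model}), $x_i$ cannot cross the left end of $Z_m$ upwards. Similarly, a hit of weight $1$ with $t_m\in[-2,0]$ gives a level in $[-3,0)$ that $x_i$ cannot cross downwards. So $|x_i|\le5$ at all later times, for all $i$. Applying this from each point of the curve proves (\ref{trap}).

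\subsection{Choice of the cutoffs}

Let $Y^0$ be the field given by some system of cutoffs with gradients at most $1$. For a plate $a$, consider the Lipschitz curves with $|\dot q-Y^0|\le\eta_0$ that end in $\Bx_a(L,\frac52L)$. Let $\Omega_a$ be the closure of the set of their initial points. It contains this box and, by (\ref{trap}), lies within distance $C$ of it.

Let $d$ be the distance to $\Omega_a$. Let $q\notin\Omega_a$ be a point near $\Omega_a$ where $d$ is differentiable. Let $\bar q$ be a nearest point of $\Omega_a$, and $\nu$ the unit initial vector of the geodesic from $\bar q$ to $q$. Extend $\nu$ with constant coefficients in the frame.

The set $\Omega_a$ is backward invariant under the flow of $Y^0-\eta_0\nu$. So the backward orbit of $\bar q$ cannot approach $q$, which gives $\lang Y^0(\bar q),\nu\rang\ge\eta_0$. Since $Y^0$ is Lipschitz, $\lang\nabla d,Y^0\rang\ge\eta_0-Cd$ at $q$. Hence there is $r_*=r_*(n)>0$ such that $\lang\nabla d,Y^0\rang\ge\eta_0/2$ almost everywhere on $\{0<d<r_*\}$.

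Mollify $d$ to a smooth function $\tilde d$ with $|\tilde d-d|<r_*/10$ and $|\nabla\tilde d|\le2$, such that $\lang\nabla\tilde d,Y^0\rang\ge\eta_0/3$ on the \emph{layer}
\[
\Sigma_a=\{r_*/3\le\tilde d\le2r_*/3\}.
\]
Let $\chi_a$ be a fixed smooth nonincreasing function of $\tilde d$, equal to $1$ for $\tilde d\le r_*/3$ and to $0$ for $\tilde d\ge2r_*/3$. These functions form a system of cutoffs with gradients bounded by $C$. From now on $Y$ is the field that they define.

Take $\eta$ so small that $|Y-Y^0|\le\eta_0/24$. On $\Sigma_a$ we then have $|Y|\ge\eta_0/8$. Also, along a curve with $|\dot q-Y|\le\eta_0/24$, the function $\tilde d$ increases at rate at least $\eta_0/6$ in $\Sigma_a$. Consequently:
\begin{equation}\label{mono}
\begin{gathered}
\text{along such a curve $\chi_a$ is nonincreasing, and $\Sigma_a$ is met}\\
\text{during at most one time interval, of length at most $C$.}
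\end{gathered}
\end{equation}

\subsection{Zeros and approximate orbits}

\begin{proof}[Proof of Proposition \ref{almostdiag}]
\emph{Zeros.} If $|Y(q_0)|\le\eta_0/16$, a ball of radius $c$ about $q_0$ meets no layer. On this ball, (\ref{model}) reads
\[
Y=\big(w^{S_1}(x_1),\dots,w^{S_n}(x_n)\big)+o(1)\quad\text{in }C^1,
\]
for fixed sets $S_i$. Each $w^S$ is affine with slope $\pm1$ within distance $c_3\eta$ of each of its zeros, and $|w^S|\ge c\eta$ elsewhere.

It follows that the zeros of $Y$ are at least $c_3\eta/2$ apart. In the chart at a zero $z$ we have $Y=D_Ix+o(1)$ in $C^1$ on $|x|\le c_3\eta/2$, for some $I=I(z)$. Put $r_0=c_3\eta/16$. By the inverse function theorem, $|Y|\ge c_4\eta$ outside the balls of radius $r_0/2$ about the zeros.

Replace $Y$ by $D_Ix$ and $X_i$ by $\partial/\partial x_i$ on $O_z=\{|x|\le r_0\}$, interpolating on $r_0\le|x|\le2r_0$. This change is $o(1)$ in $C^1$. It creates no zero and preserves all previous estimates, up to the values of the constants. This proves (i).

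\emph{Approximate orbits.} Take $\mu=\delta$, and let $|\dot q-Y|\le\mu$. By (\ref{trap}), the whole curve lies in a single ball where (\ref{model}) holds.

By (\ref{mono}), the time spent in the layers of the cutoffs involved in (\ref{model}) is at most $C$. During this time $|J_{ii}|\le C$. Since $\sum_S\nabla P_S=0$, (\ref{close}) also gives $|J_{ij}|\le C\eta+o(1)$ for $i\ne j$.

The remaining times form at most $C$ intervals, which we call \emph{steady}. On each of them there are fixed sets $S_i$ with
\begin{equation}\label{steady}
\dot x_i=w^{S_i}(x_i)+o(1),\qquad J=\diag\big((w^{S_i})'(x_i)\big)+o(1).
\end{equation}
Outside the half-balls, some $|w^{S_i}(x_i)|$ is at least $c\eta$. During a steady interval, $x_i$ runs through the set $\{|w^{S_i}|\ge c\eta\}$ at most once. So the total time outside the half-balls is at most $\tau=C/\eta$. Inside them $J$ is diagonal. Hence
\[
\int|J_{ij}|\,dt\le C\eta+o(1)\,\tau\le\theta\qquad(i\ne j)
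\]
for suitable values of the parameters.

Now fix $i$ and consider the condition
\begin{equation}\label{cond}
x_i(t)\in Z_m\quad\text{and}\quad\chi_{a(m)}(q(t))=1\qquad\text{for some }m .
\end{equation}
Suppose that it holds at some time. By (\ref{mono}), $\chi_{a(m)}=1$ at all earlier times, so $m$ belongs to every $S$ with $P_S>0$. By (\ref{exit}) and (\ref{model}), $\dot x_i$ then points strictly outwards at both ends of $Z_m$. So (\ref{cond}) holds at all earlier times. Let $T_i$ be the supremum of the times at which it holds, with $T_i=-\infty$ if there are none.

In a steady interval and in a given gap of $S_i$, the variable $s=(x_i-t_{m^-})/G$ satisfies $\dot s=\psi(s)+o(1)$. So it spends a time at most $C$ outside fixed small neighbourhoods of $0$, $1-\gamma$ and $1$. At most $C$ gaps meet $[-R,R]$. Thus, outside a set of times of measure at most $C$, one of two cases occurs:
\begin{itemize}
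\item $s$ is near $1-\gamma$, the slope of $w^{S_i}$ is $+1$, and (\ref{cond}) holds;
\item $s$ is near $0$ or $1$, the slope of $w^{S_i}$ is $-1$, and (\ref{cond}) fails.
\end{itemize}
In both cases $J_{ii}=\sgn(T_i-t)+o(1)$ by (\ref{steady}). The error vanishes in the half-balls, where $J_{ii}=\pm1$. Therefore
\[
\int|J_{ii}-\sgn(T_i-t)|\,dt\le C+o(1)\,\tau,
\]
which is at most a constant $C_0(n)$.
\end{proof}

\section{Negatively curved systems}\label{negative}

Near its zeros, the field $Y$ has the repeated eigenvalues $\pm1$. We now separate them, in such a way that the new eigendirections fit together along every connecting orbit. The target is the convex cone
\[
\Gamma=\{a\in\R^n:\ a_i>2a_j\ \text{ and }\ 2a_i>a_j\ \text{ for all }i<j\},
\]
on which (\ref{nonres}) holds. Constants $c,C$ again depend only on $n$.

\subsection{Modification near the zeros}

For each $I$ fix a symmetric matrix $B_I$ preserving $\R^I$ and $\R^{I^c}$, with the following properties.
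\begin{itemize}
\item Its eigenvalues are $3,9,\dots,3^{|I|}$ on $\R^I$, and $-3,-9,\dots,-3^{n-|I|}$ on $\R^{I^c}$.
\item It is tridiagonal on each of these spaces, the indices being taken in increasing order.
\item The entry joining consecutive indices $i<j$ of $I$ is positive. The entry joining consecutive indices $i<j$ of $I^c$ has the sign $(-1)^{j-i-1}$.
\end{itemize}
Such matrices exist: a diagonal matrix with simple spectrum becomes tridiagonal, with nonzero off-diagonal entries, in the basis obtained by orthonormalizing the iterates of a cyclic vector. The signs are adjusted by changing the signs of basis vectors. The spectrum of $B_I$, in decreasing order, lies in $\Gamma$.

For a matrix $H$, let $H^{(k)}$ be the induced derivation of $\Lambda^k\R^n$. We use the standard basis, indexed by the $k$-element sets $K$. The top eigenspace of $D_I^{(k)}$ is spanned by the $K$ with $K\subset I$ or $K\supset I$. We call it the \emph{top block} of $I$. The next eigenvalue is smaller by $2$.

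On the top block, $B_I^{(k)}$ is irreducible and has nonnegative off-diagonal entries. Indeed, exchanging consecutive indices of $I$ in a set $K\subset I$ introduces no sign. Exchanging consecutive indices $i<j$ of $I^c$ in a set $K\supset I$ introduces the sign $(-1)^{j-i-1}$. By the Perron--Frobenius theorem, the unit top eigenvector $f_I$ of $B_I^{(k)}$, which lies in the top block, can be chosen with all its coordinates in that block positive.

Apply Proposition \ref{almostdiag} with a small $\theta$, and let $r$ be much smaller than $r_0$ and $\mu$. Choose a smooth nonincreasing function $\sigma$, equal to $1$ near $0$ and to $0$ on $[r,\infty)$, such that
\[
s|\sigma'(s)|\le\theta\sigma(s)\ \text{ for }s\le r/2,\qquad s|\sigma'(s)|\le C\theta\ \text{ for }s\ge r/2 .
\]
To do so, let $\sigma$ decrease slowly in $\log s$ until it reaches $\theta$ at $r/2$, and then cut it off. Put $W=Y$ outside the balls $O_z$, and
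\[
W=\big((1-\sigma(|x|))D_{I(z)}+\sigma(|x|)B_{I(z)}\big)x\qquad\text{in }O_z .
\]
Then $|W-Y|\le Cr\le\mu$, so Proposition \ref{almostdiag}(ii) applies to the orbits of $W$. The letter $J$ still denotes the matrix of $Y$.

\begin{lemma}\label{gradlike}
If $\theta$ and then $r$ are small enough, $W$ is gradient-like. Each orbit enters the balls $\{|x|\le r\}$ at most $n+1$ times. The total time that an orbit spends outside the region $\{\sigma=1\}$ is bounded independently of the orbit.
\end{lemma}

\begin{proof}
In $O_z$, the norm of the $\R^{I}$-component of $x$ grows, and that of the $\R^{I^c}$-component decays, at exponential rate at least $1$. So $z$ is the only zero in $O_z$, and it is hyperbolic. Also, one passage through $O_z$ spends a time at most $2\log(\sqrt2\,r_2/r_1)$ in a shell $r_1\le|x|\le r_2$.

Going from $\frac12O_z$ to $\partial O_z$ takes a time at least $\log2$. By Proposition \ref{almostdiag}(ii), an orbit therefore makes a bounded number of passages that meet a half-ball. This proves the last assertion, and shows that the orbit converges to a zero in each time direction.

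Call \emph{visit} a maximal time interval spent in a ball $\{|x|\le r\}$, and \emph{transit} the interval between two successive visits. For the linear flow of $D_Ix$, the function $|x|^2$ is convex in time. So each transit leaves $O_z$, and it begins and ends with a stretch of length $\ell=\log(r_0/r)$ on which $J$ is constant, equal to the corresponding $D_I$.

Take $\ell>nC_0$. By (\ref{L1}), each of these stretches contains a time $t$ for which
\begin{equation}\label{Iset}
I=\{i:\ T_i>t\}.
\end{equation}
So the sets $I(z)$ of successive visits are nonincreasing.

Suppose that they are equal, say to $I$, at the two ends of a transit. Then $\int|J_{ii}-(D_I)_{ii}|\,dt\le C_0$ over the transit, for every $i$. The vector $v=Y(q(t))$ solves $\dot v=Jv$ there, and it has norm $r$ at both ends. Integrate the components $i\in I$ from the end of the transit, and the other components from its beginning. This gives
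\[
\max|v|\le C(r+\theta\max|v|),
\]
hence $\max|v|\le Cr$ for small $\theta$. But $|v|=r_0$ on $\partial O_z$, which is a contradiction for small $r$.

So $I(z)$ strictly decreases at each transit. There are at most $n+1$ visits, and there is no cycle.
\end{proof}

\subsection{Domination}

\begin{proposition}\label{dominated}
If $\theta$ and then $r$ are small enough, the flow of $W$ has a dominated splitting of $TM$ into lines.
\end{proposition}

\begin{proof}
Fix a nonconstant orbit and $1\le k<n$. Let $K_*$ consist of $k$ indices with the largest values of $T_i$. By (\ref{Iset}), $K_*$ belongs to the top block of every zero visited. We follow one solution $\omega(t)\in\Lambda^k\R^n$ of the linearized flow, and show that it keeps a definite component along $f_I$ during every visit.

\emph{Visits.} During a visit, with $I=I(z)$ and $f=f_I$, we have
\[
\dot\omega=(H+E)\,\omega,\qquad H=\big((1-\sigma)D_I+\sigma B_I\big)^{(k)},\qquad |E|\le C\theta\big(\sigma+\mathbf 1_{\{|x|\ge r/2\}}\big).
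\]
The time spent in $r/2\le|x|\le r$ is at most $C$. The matrices $H(t)$ are symmetric and commute with each other. The vector $f$ is an eigenvector with eigenvalue $\lambda(t)$, and all other eigenvalues are at most $\lambda-\sigma$.

Write $\omega=\alpha(f+\zeta)$ with $\zeta\perp f$. Then
\[
\dot\zeta=(H-\lambda)\zeta+O\big(|E|(1+|\zeta|^2)\big).
\]
Let $\zeta^0$ solve $\dot\zeta^0=(H-\lambda)\zeta^0$ with the same initial value, of norm at most $Q$. Then $|\zeta^0|\le Q$, and
\[
\tfrac d{dt}|\zeta-\zeta^0|\le-\sigma|\zeta-\zeta^0|+C|E|(1+|\zeta|^2).
\]
We have $\int^t\sigma(s)\exp(-\int_s^t\sigma)\,ds\le1$. So, if $\theta$ is small in terms of $Q$, a continuity argument gives
\begin{equation}\label{zeta}
|\zeta-\zeta^0|\le C(1+Q^2)\,\theta\qquad\text{during the whole visit.}
\end{equation}

The propagator $\mathcal G$ of $H-\lambda$ has norm $1$. On the top block it is a positive multiple of $\exp(bB_I^{(k)})$ with $b\ge0$, so its entries there are nonnegative. It is symmetric, positive definite and fixes $f$. Therefore
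\begin{equation}\label{Gstar}
\mathcal G_{K_*K_*}\ge f_{K_*}^2\ge c .
\end{equation}

\emph{Transits.} Put $J_K=\sum_{i\in K}J_{ii}$. At every time, $K_*$ maximizes $\sum_{i\in K}\sgn(T_i-t)$. So by (\ref{L1}), $\exp\int(J_K-J_{K_*})\,dt\le C$ over every time interval.

Divide the propagator of $J^{(k)}$ by $\exp\int J_{K_*}dt$. By Duhamel's formula and (\ref{L1}), the result is $\Delta+O(\theta)$, where $\Delta$ is diagonal with entries in $(0,C]$ and $\Delta_{K_*K_*}=1$. On the final stretch of length $\ell$, the normalized propagator is $\Pi+O(e^{-2\ell})$, where $\Pi$ projects onto the top block of the next zero. So, up to a positive factor, the propagator of a transit has the form
\begin{equation}\label{transit}
\Pi\Delta+O(\theta+e^{-2\ell}).
\end{equation}

\emph{Induction.} Say that $\omega$ is $(\beta,e)$\emph{-positive} if $\omega/|\omega|$ is within distance $e$ of a vector with nonnegative coordinates whose $K_*$-coordinate is at least $\beta$.

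The first visit contains a half-line of times on which $\sigma=1$ and $E=0$. Take $\omega$ to be a positive multiple of $f$ there. By (\ref{zeta}), $\omega$ is $(c,C\theta)$-positive at the end of this visit.

Suppose that $\omega$ is $(\beta,e)$-positive at the end of a visit, and put $e'=e+\theta+e^{-2\ell}$. By (\ref{transit}), at the beginning of the next visit a positive multiple of $\omega$ is within $Ce'$ of a nonnegative vector $\omega^+$ of the top block, with $\omega^+_{K_*}\ge\beta$ and $|\omega^+|\le C$. In particular $\lang\omega^+,f\rang\ge c\beta$. If $e'$ is small in terms of $\beta$, it follows that $\alpha>0$ and $|\zeta|\le C/\beta$ at that time.

By (\ref{zeta}), $\zeta$ then stays bounded during the visit. If the visit ends, (\ref{zeta}) and (\ref{Gstar}) show that $\omega$ is $(\beta',C'e')$-positive at its end, where $\beta'>0$ and $C'$ depend only on $\beta$ and $n$.

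There are at most $n$ transits. So for $\theta$ and $r$ small, independently of the orbit, the induction continues to the last visit. Thus $|\zeta|\le C$ during all visits.

\emph{Singular values.} Now fix $\theta$ and $r$. Write $\asymp$ for equality up to a factor bounded above and below independently of the orbit and of the times involved. During visits, let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $(1-\sigma)D_I+\sigma B_I$. At other times put $\lambda_j=0$.

By Lemma \ref{gradlike}, the total length of the transits and the integral of $|E|$ are uniformly bounded. So the norm of the linearized flow on $\Lambda^k$, from time $s$ to time $t\ge s$, is at most a constant times $\exp\int_s^t(\lambda_1+\dots+\lambda_k)$. The solution $\omega$ gives the reverse inequality, because during visits $|\omega|\asymp\alpha$ and $\dot\alpha/\alpha=\lambda_1+\dots+\lambda_k+O(|E|)$. Hence the singular values of the linearized flow from $s$ to $t$ satisfy
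\[
s_1\cdots s_k\asymp\exp\int_s^t(\lambda_1+\dots+\lambda_k).
\]
The same estimate is immediate for $k=n$ and for constant orbits. So $s_k\asymp\exp\int_s^t\lambda_k$ for all $k$.

Finally, $\lambda_k-\lambda_{k+1}$ is nonnegative, and it is at least $1$ where $\sigma=1$. By Lemma \ref{gradlike}, $s_{k+1}/s_k$ is at most a constant times $e^{-(t-s)}$. The theorem of Bochi and Gourmelon concludes the proof.
\end{proof}

At a zero $z$, the lines of the splitting are the eigenlines of $B_{I(z)}$, in decreasing order of eigenvalue. Since every orbit converges to a zero, invariant probability measures are supported on the zeros. Their exponents are thus convex combinations of points of $\Gamma$, and they satisfy (\ref{nonres}). Proposition \ref{metric} and Lemma \ref{limit} now give our main result.

\begin{theorem}\label{existence}
Let $M$ be a closed parallelizable manifold of dimension $n\ge2$. There are a smooth metric $g$, a smooth gradient-like wind $W$ and constants $c,\eps_0>0$ such that, for $0<\eps\le\eps_0$, system (\ref{system}) satisfies $\kappa_\eps\le-c$ along all its normal and abnormal extremals. In particular, none of these extremals has conjugate points.
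\end{theorem}

\begin{example}
Closed orientable three-manifolds are parallelizable, and so are $S^7$ and all compact Lie groups.

Every finitely presented group is the fundamental group of a closed parallelizable six-manifold. Indeed, the boundary of a regular neighbourhood of a presentation complex in $\R^7$ has the given fundamental group, is stably parallelizable and has even Euler characteristic. Connected sums with copies of $S^2\times S^4$ or $S^3\times S^3$ make the Euler characteristic zero, and the result is parallelizable \cite{BK}. So negative control curvature puts no restriction on the fundamental group.
\end{example}

\begin{remark}
For small $\eps$ these systems are not controllable, since a small neighbourhood of a sink of $W$ cannot be left.
\end{remark}

\section{Necessary conditions}\label{rigidity}

We use Perron's theorem on linear differential systems whose coefficients converge to a constant matrix (see \cite[Chapter X]{Har}). Every nonzero solution has an exact exponential rate, and these rates, with multiplicities, are the real parts of the eigenvalues of the limit. The filtration by rates of the adjoint system is the dual filtration.

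\subsection{Gradient-like winds}

\begin{theorem}\label{converse}
If $(g,W)$ is asymptotically negative and $W$ is gradient-like, then $TM$ is a direct sum of line bundles. In particular, a finite cover of $M$ is parallelizable.
\end{theorem}

\begin{proof}
Let the orbit of $q$ go from a zero $z$ to a zero $z'$. Let $a_1\ge\dots\ge a_n$ and $b_1\ge\dots\ge b_n$ be the real parts of the eigenvalues at $z$ and $z'$. By Perron's theorem, $T_qM$ has complete flags $(U_j)$ and $(F_j)$, with $\dim U_j=j$ and $\dim F_j=n-j+1$, such that:
\begin{itemize}
\item as $t\to-\infty$, $t^{-1}\log|v_t|\to a_j$ on $U_j\setminus U_{j-1}$, and $t^{-1}\log|p_t|\to-a_i$ on $U_{i-1}^\perp\setminus U_i^\perp$;
\item as $t\to+\infty$, $t^{-1}\log|v_t|\to b_j$ on $F_j\setminus F_{j+1}$, and $t^{-1}\log|p_t|\to-b_i$ on $F_{i+1}^\perp\setminus F_i^\perp$.
\end{itemize}

Let $i\ne j$. By counting dimensions, there are nonzero $v\in U_j\cap F_j$ and $p\in U_{i-1}^\perp\cap F_{i+1}^\perp$. They satisfy $\lang p,v\rang=0$, since $U_j\subset U_{i-1}$ if $j<i$, and $F_j\subset F_{i+1}$ if $j>i$. The limit of $t^{-1}\log y^2$ is at least $2a_j-a_i$ at $-\infty$, and at most $2b_j-b_i$ at $+\infty$. By (\ref{convex}), $y$ grows exponentially in one time direction. Therefore
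\begin{equation}\label{propagate}
2a_j\ge a_i\quad\Longrightarrow\quad2b_j>b_i .
\end{equation}

There are finitely many zeros and no cycles. So every zero lies on a chain of orbits going from a source to a sink. At a source, $2a_j>a_i$ for $j<i$. At a sink, $2b_j<b_i$ for $j>i$. By (\ref{propagate}), at every zero the number $2a_j-a_i$ has the sign of $i-j$ whenever $i\ne j$. In particular the $a_j$ are distinct, so the flag $U=U(q)$ is uniquely determined.

Let $\mathcal B$ be the set of pairs $(p,v)$ of nonzero elements, with $\lang p,v\rang=0$, for which $\dot y(t)\ge0$ at all times. It is closed in the space of pairs of nonzero elements. By convexity, $(p,v)\in\mathcal B$ if and only if $y$ is bounded as $t\to-\infty$.

Let $v\in U_j\setminus U_{j-1}$ and $p\in U_{i-1}^\perp\setminus U_i^\perp$. The condition $\lang p,v\rang=0$ forces $i\ne j$, and then $y$ is bounded at $-\infty$ exactly when $j<i$. So the fibre of $\mathcal B$ over $q$ consists of the pairs of nonzero elements in
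\[
\bigcup_{k=1}^{n-1}U_k(q)^\perp\times U_k(q).
\]

Suppose that $q_m\to q$ and that $U(q_m)$ converges to a flag $U'$. Since $\mathcal B$ is closed, each linear space $(U_k')^\perp\times U'_k$ lies in this finite union, hence in one of its members. This forces $U_k'=U_k(q)$. So $U$ is a continuous complete flag of subbundles, and orthogonal complements split $TM$ into lines. These line bundles become trivial on a finite cover.
\end{proof}

Theorems \ref{existence} and \ref{converse}, together with \cite{BM}, give a classification.

\begin{corollary}
A closed simply connected manifold of dimension $n\ge2$ carries an asymptotically negative pair with a gradient-like wind if and only if it is parallelizable. The sphere $S^n$ carries one if and only if $n=3$ or $n=7$.
\end{corollary}

\subsection{Volume preserving winds}

\begin{theorem}\label{anosov}
If $(g,W)$ is asymptotically negative and $W$ preserves a smooth volume, then the flow of $W$ is Anosov. Conversely, if $n=3$ and the flow of $W$ is Anosov, then $(g,W)$ is asymptotically negative for some smooth metric $g$.
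\end{theorem}

\begin{proof}
We first show that $W$ has no zero. At a zero $z$, the linearization of $W$ has trace zero. Its eigenvalues cannot all be purely imaginary, since $y$ would then grow at most polynomially, contrary to (\ref{convex}). So the largest real part $a$ is positive.

The strong unstable manifold of $z$ contains a nonconstant orbit $q(t)$ with $|W(q(t))|=e^{at+o(t)}$ as $t\to-\infty$. Along this orbit every covector satisfies $|p_t|\le e^{-at+o(t)}$ as $t\to-\infty$. Take $v=W$ and any nonzero $p\in W^\perp$. Then $y^2=|p_t|\,|W(q(t))|^2$ tends to $0$ as $t\to-\infty$. So $\dot y(0)>0$, and $y(t)\ge y(0)\cosh(\sqrt c\,t)$ for $t\ge0$.

Since $W$ is bounded, the flow expands all of $W^\perp$ along this orbit by a factor tending to infinity. But volume is preserved, so the determinant of the flow on $W^\perp$ is comparable to $|W(q(t))|/|W(q(0))|$, which is bounded. This contradiction shows that $W$ has no zero.

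Now $|W|$ is bounded above and below. By (\ref{convex}) with $v=W$, no nonzero element of the bundle $W^\perp$ has a bounded orbit. The flow is chain recurrent, by Poincar\'e's recurrence theorem. A linear flow over a compact chain recurrent base with no nonzero bounded orbit is hyperbolic \cite{SS,Sel}. So the flow on $W^\perp$ is hyperbolic, and so is the dual flow on $TM/\R W$. For a vector field without zeros on a closed manifold, this is equivalent to the Anosov property \cite{Doe}.

Conversely, an Anosov flow on a three-manifold has a continuous invariant splitting into three lines. Every invariant probability measure has exponents $(a,0,-b)$ with $a,b>0$. These satisfy (\ref{nonres}), and Proposition \ref{metric} applies.
\end{proof}

\begin{remark}
Thus a closed three-manifold carries an asymptotically negative pair with a volume preserving wind if and only if it carries a volume preserving Anosov flow. Its fundamental group then has exponential growth \cite{PT}. Without the condition on the volume, Theorem \ref{existence} allows every closed orientable three-manifold.
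\end{remark}

\end{document}
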